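# Cross-Entropy Training of Wide Multilayer Perceptrons Is Inconsistent Without Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether minimizing the cross entropy is enough for a wide ReLU Multilayer Perceptron (MLP) to generalize when the labels are noiseless. For inputs on a circle we prove that it is, for every distribution. On every sphere of dimension at least two, and at every depth, we prove that it is not. For one fixed noiseless distribution, the test error of gradient descent tends to 1 along a sequence of sample sizes. Along the same sequence, the PAC-Bayesian evidence bound and the error of the Bayesian posterior tend to 0. Such distributions are generic in the sense of Baire category. From dimension three on, the failure occurs with labels given by a halfspace. A second construction keeps the error bounded away from zero at every large sample size.

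## 1 Introduction

Lan, Guo and Barner [1] ask five things of a generalization bound: it should (i) be non-vacuous, (ii) apply to gradient training without explicit regularization, (iii) improve with width, (iv) improve with sample size, and (v) tell real labels from random ones. They argue that the cross entropy supplies such a bound by itself, because minimizing it amounts to Bayesian inference. At zero training loss their bound depends only on the evidence, and for noiseless labels it tends to zero. Valle-Pérez and Louis [2] also propose that the evidence governs trained networks.

Beneath these proposals lies a basic question. Does an overparameterized MLP, trained until its cross entropy vanishes, learn every noiseless problem from enough samples? The nearest neighbor rule does [3]. The earlier inconsistency results known to us use label noise or a failure to fit the sample (Appendix A).

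In this paper we answer the question for wide MLPs in the standard kernel parametrization, with inputs on the sphere $\mathbb S^d$.

1. For $d\ge2$, a generic distribution is noiseless, and its learning curve comes arbitrarily close to both 0 and 1 infinitely often. Along sample sizes where training has error tending to 1, Bayesian inference with the same architecture has error tending to 0. For $d\ge3$, error $1-\epsilon$ occurs with halfspace labels (Theorem 4).
2. For $d\ge2$, some noiseless distribution has error at least $1/41-o(1)$ at all sample sizes (Theorem 5).
3. For $d=1$, every noiseless distribution is learned (Theorem 6).

The main ingredient is a planar set of $N$ labeled points, of which $O(N^{7/8})$ are designated controls. Train on the controls and any selection of the other points. Then *every* point left out is misclassified (Theorem 3 and Corollary 1).

## 2 PAC-Bayesian Theory

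Let $\mathcal D$ be a distribution on $\mathbb S^d\times\{\pm1\}$ and let $\mathcal S=\{(x_i,y_i)\}_{i=1}^n\sim\mathcal D^n$. We call $\mathcal D$ *noiseless* if $y$ is almost surely a function of $x$. It has *halfspace labels* if $y=+1$ exactly when the last coordinate of $x$ is nonnegative.

The MLP has $L\ge1$ hidden layers of width $m$ and activation $\sigma(z)=\max(z,0)$:
$$h^1=W^1x+b^1,\qquad h^{l+1}=\sqrt{2/m}\,W^{l+1}\sigma(h^l)+b^{l+1},\qquad f=h^{L+1}\in\mathbb R .$$
All parameters start as independent standard Gaussians. All are trained by $T$ steps of gradient descent on
$$\hat{\mathcal L}_{\mathcal S}(f)=\frac1n\sum_i\log\big(1+e^{-y_if(x_i)}\big).$$
The step size is any fixed $\eta\in(0,1/\Theta_0]$, with $\Theta_0$ defined in Section 3. Let $R(n,T,m)$ be the probability that $yf(x)\le0$, over the sample, the initialization and a test point. Put
$$\underline R_n=\liminf_{T\to\infty}\liminf_{m\to\infty}R(n,T,m),\qquad \overline R_n=\limsup_{T\to\infty}\limsup_{m\to\infty}R(n,T,m).$$

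As $m\to\infty$, the untrained MLP converges in law, on finite sets of inputs, to a centered Gaussian process $\pi$ [4]. The *evidence* is
$$P(\mathcal S)=\pi\{f:y_if(x_i)>0\text{ for all }i\},$$
and the *posterior* is $\pi$ conditioned on this event. Write $\operatorname{err}(f)=\mathcal D\{yf(x)\le0\}$.

**Theorem 1:** the evidence bound (McAllester [5]; see also [2]).

Suppose $P(\mathcal S)>0$ almost surely. With probability at least $1-\delta$, the posterior mean of $\operatorname{err}(f)$ is at most $\frac1n\log\frac1{\delta P(\mathcal S)}$.

*Proof:* a fixed $f$ fits $\mathcal S$ with probability at most $e^{-n\operatorname{err}(f)}$. Hence $\mathbb E_{\mathcal S}\int 1\{f\text{ fits }\mathcal S\}e^{n\operatorname{err}(f)}d\pi\le1$. Apply Markov's inequality and then Jensen's. ∎

## 3 Kernel Explanations for Multilayer Perceptrons

In this section we reduce training to a maximum margin problem, and then construct a finite set on which its solution fails.

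**Definition 1:** the kernels of the MLP.

Set $\Sigma^1=\Theta^1=1+x\cdot x'$. With $\cos\theta_l=\Sigma^l/(l+1)$, set
$$\Sigma^{l+1}=1+\frac{l+1}{\pi}\big(\sin\theta_l+(\pi-\theta_l)\cos\theta_l\big),\qquad \Theta^{l+1}=\Big(1-\frac{\theta_l}{\pi}\Big)\Theta^l+\Sigma^{l+1}.$$
Write $\Sigma=\Sigma^{L+1}$, $\Theta=\Theta^{L+1}$ and $\Theta_0=\Theta(x,x)$. The covariance of the prior is $\Sigma$. At initialization, the inner product of the parameter gradients of $f(x)$ and $f(x')$ converges in probability to $\Theta(x,x')$ [4, 6].

**Lemma 1:** let $\theta$ be the angle between $x$ and $x'$.

(a) Both kernels are smooth off the diagonal, and are smooth functions of $\theta\in[0,\pi]$, one-sidedly at $0$. Moreover $\Theta=\Theta_0-\kappa\theta+O(\theta^2)$ with $\kappa>0$, while $\Sigma$ has derivative zero at $\theta=0$.

(b) Both reproducing kernel Hilbert spaces contain all smooth functions. In particular, both kernels are strictly positive definite.

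(c) Given $J$ disjoint Euclidean balls centered on $\mathbb S^d$, with radii $r_j\le1$ and arbitrary signs, there is a function that equals $\pm r_j^{3/2}$ on the concentric balls of radii $0.6r_j$ and has squared $\Sigma$-norm at most $C_{d,L}J$.

The proof is in Appendix B.

Call $\mathcal S$ *consistent* if no input occurs with both labels. For such $\mathcal S$, let $F_{\mathcal S}$ minimize $\|F\|_\Theta$ subject to $y_iF(x_i)\ge1$ for all $i$. It is a combination of functions $\Theta(\cdot,x_i)$ at points with $y_iF_{\mathcal S}(x_i)=1$, the *support vectors*. Also $F_{\mathcal S}=v/\|v\|_\Theta^2$, where $v\ne0$ is the point of least norm in the convex hull of the $y_i\Theta(\cdot,x_i)$. Consequently $F_{\mathcal S}(x)$ is continuous in $(\mathcal S,x)$ on the open set of consistent samples.

**Theorem 2:** training selects $F_{\mathcal S}$.

For noiseless $\mathcal D$, the training loss tends to zero in probability as $m\to\infty$ and then $T\to\infty$, and
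$$\Pr[yF_{\mathcal S}(x)<0]\le\underline R_n\le\overline R_n\le\Pr[yF_{\mathcal S}(x)\le0].$$

This combines known arguments, which Appendix C spells out.

By Lemma 1(a), at small scales $\Theta$ resembles a constant minus a multiple of the distance. For a finitely supported signed measure $\mu$ of total mass zero in the plane, put
$$U\mu(\xi)=-\int|\xi-\xi'|\,d\mu(\xi').$$
Suppose the support has at most $A$ points, at mutual distances at least $1/A$, where $A$ is large. Appendix D shows that
$$\int U\mu\,d\mu\ge A^{-7}\|\mu\|_1^2. \tag{1}$$
Thus labels on a finite set $S$ have a unique interpolant $\beta+U\mu$, with $\beta\in\mathbb R$ and $\mu$ supported on $S$.

**Theorem 3:** a set on which every unseen point is misclassified.

Let $p$ be a sufficiently large integer and let $k=p^7$. There is a labeled planar set $\mathcal A_p$, consisting of $4k+1$ *controls* and $p^8$ positively labeled *targets*, with the following property. For every $S\subset\mathcal A_p$ that contains the controls, the interpolant $f=\beta+U\mu$ of the labels on $S$ satisfies:

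(i) $y\,\mu(\{\xi\})\ge5^{-k}$ for every $(\xi,y)\in S$;

(ii) $f\le-1$ at every target outside $S$.

The idea is that a very close pair with opposite labels adds a bounded term to $f$ that does not decay with distance. With $k$ aligned pairs, $f$ is about $k$ times the sine of the polar angle. A barely visible bend in a ray then changes $f$ greatly along the ray. Between consecutive training points on a convex bend, $f$ sags below zero. One bend can be placed at each of $k$ scales, and the same pairs serve them all.

*Proof:* put $M=3p^2$, $\vartheta=M/k$ and $t=k^{-10}$. Fix a smooth function $\chi_0$, compactly supported in $(1,4)$, that equals $(s-1)(s-4)$ on $[2,3]$. Define
$$\chi(s)=\sum_{i=0}^{k-1}\chi_0(4^{-i}s),\qquad X(s)=\big(s,\ \vartheta s\chi(s)\big),\qquad 0\le s\le4^k .$$
The controls are:

- the negative points $X(4^i)$, $0\le i\le k$;
- the positive points $X(2\cdot4^i)$, $0\le i<k$;
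- for $1\le b\le k$, a *pair* consisting of the negative point $X_b=(bk^{-3},0)$ and the positive point $X_b+(0,t)$.

The targets are $X(4^i(2+j/p))$ for $0\le i<k$ and $1\le j\le p$. All constants below are absolute.

Call the parameters $s_j$ of the points of $S$ on the curve *nodes*. They include the numbers $bk^{-3}$, and there are at most $k^2$ of them. Write
$$f(\xi)=\beta-\sum_jc_j|\xi-X(s_j)|+\sum_b\gamma_bD_b(\xi),\qquad\sum_jc_j=0,$$
where
$$D_b(\xi)=\frac{|\xi-X_b|-|\xi-X_b-(0,t)|}{t}=\frac{2\xi_2-t}{|\xi-X_b|+|\xi-X_b-(0,t)|}.$$
Set
$$g(s)=\beta-\sum_jc_j|X(s)-X(s_j)|,\qquad w(s)=-2\sum_{s_j<s}c_j,\qquad W=\sup_s(1+s)|w(s)|.$$
If the curve were straight, we would have $g'=w$.

*Step 1: the curve is nearly straight.* We claim that, away from the nodes,
$$(1+s)|g'(s)-w(s)|\le C\vartheta^2kW=9Cp^{-3}W. \tag{2}$$
Fix $s$ and put $E(r)=\partial_s|X(s)-X(r)|-\operatorname{sign}(s-r)$. This function has a jump of size $O(\vartheta^2)$ at $r=s$. Elsewhere, with $\nu$ a unit normal to the chord,
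$$|E'(r)|=\frac{|X'(s)\cdot\nu|\,|X'(r)\cdot\nu|}{|X(s)-X(r)|}.$$
The height $\vartheta s\chi(s)$ has first derivative $O(\vartheta)$ and second derivative $O(\vartheta/(1+s))$. So each factor in the numerator is at most $C\vartheta|s-r|/(1+\max(s,r))$, which gives $|E'(r)|\le C\vartheta^2/(1+s)$. Summation by parts gives
$$g'(s)-w(s)=-\sum_jc_jE(s_j)=-\tfrac12\int w\,dE .$$
Since $\int|w|\le W\log(1+4^k)$, (2) follows.

*Step 2: the effect of the pairs.* The function $D_b$ equals $-1$ and $+1$ on its own pair, and has size at most $k^{-7}$ on the other pairs. Also $\sum_j|c_j|\le k^2W$. Subtracting the two interpolation equations of each pair therefore gives
$$\max_b|\gamma_b-1|\le Ck^{-6}(1+W).$$
It follows that $g=O(k^{-6}(1+W))$ at the nodes $bk^{-3}$. For $s\ge1$ we have $D_b(X(s))=\vartheta\chi(s)+O(\vartheta^3)$, and hence
$$f(X(s))=g(s)+M\chi(s)+O(k^{-1}+k^{-5}W). \tag{3}$$

*Step 3: the slopes.* Let $g^*$ be the piecewise linear function equal to $0$ at the nodes $bk^{-3}$ and to $y_j-M\chi(s_j)$ at the other nodes. Let $w^*$ be its slope, set to zero outside the range of the nodes. Then $(1+s)|w^*|\le CM$.

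Gaps between pair nodes have length $k^{-3}$. Every other gap $[a,a']$ has length at least $(1+a')/(Cp)$. All gaps satisfy $1+a'\le4(1+a)$. Since $w$ is constant on each gap, averaging (2) over the gap and using Step 2 at its endpoints gives
$$(1+s)|w-w^*|\le C(p^{-1}+p^{-3}W).$$
For large $p$ this implies $W\le CM$, and then
$$(1+s)|w-w^*|\le C/p. \tag{4}$$

*Step 4: the signs.* At a node $4^i\tau$ with $1\le\tau\le4$, the value of $g^*$ is $y+M(\tau-1)(4-\tau)$. The label $y$ is negative at $\tau=1,4$ and positive in between. So $w^*$ drops by at least $4^{-i}\cdot2M/p$ at each positive node in this range. At the negative node $4^i$ it rises by at least $4^{-i}$.

The jump of $w$ at $s_j$ is $-2c_j$. By (4), $y_jc_j\ge1/(4s_j)\ge5^{-k}$ for all nodes $s_j\ge1$. The positive and negative points of a pair carry masses $\gamma_b/t$ and $-\gamma_b/t+O(M)$. This proves (i).

*Step 5: the missing targets.* Let $X(s)$ be a target outside $S$, with $s=4^i\tau$, and let $4^i\tau_-$ and $4^i\tau_+$ be the adjacent nodes. By (2), $g$ is within $O(1/p)$ of its chord on this gap. At all three points $\chi$ agrees with the parabola $(\tau-1)(\tau-4)$. Since $f\le1$ at the two nodes, (3) gives
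$$f(X(s))\le1-M(\tau-\tau_-)(\tau_+-\tau)+O(1/p)\le-2+O(1/p).$$
This proves (ii). ∎

Property (i) says that the interpolant is also the maximum margin solution, which lets us transfer the result to the MLP. To place a *copy* of $\mathcal A_p$ at $z\in\mathbb S^d$ with scale $\rho$, identify $\mathbb R^2$ isometrically with a plane tangent at $z$. Send each $\xi$ to any point $\iota(\xi)\in\mathbb S^d$ within $\rho^2$ of $\exp_z(\rho\xi)$. Either keep all labels or reverse all labels.

**Corollary 1:** there is an absolute constant $C_0$ with the following property. Fix $d\ge2$, the depth, and finitely many distinct centers $z_q$. Let $A$ be sufficiently large. At each center place either the single labeled point $z_q$, or a copy of some $\mathcal A_{p_q}$ with $5^{k_q}\le A$ and scale $\rho_q\le A^{-C_0}$. Let $\mathcal S$ be any sample from the resulting set. In each copy whose controls all occur in $\mathcal S$, every target outside $\mathcal S$ has $yF_{\mathcal S}(x)<0$.

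The proof is in Appendix D.

## 4 Generalization of Multilayer Perceptrons

In this section we pass from finite sets to fixed distributions. We first record that the prior finds these sets simple.

**Lemma 2:** in Corollary 1, let all copies have the same $p$, and take $A=5^k$ and $\rho_q=A^{-C_0}$. For large $p$, every sample from the resulting set satisfies $\log(1/P(\mathcal S))\le Ck\log k$, where $C$ does not depend on $p$.

The proof is in Appendix E.

**Theorem 4:** training fails where the evidence bound succeeds.

(a) Let $d\ge2$. The space of distributions on $\mathbb S^d\times\{\pm1\}$, with the weak topology, contains a dense $G_\delta$ set of noiseless distributions with the following properties. For every depth, $\liminf_n\overline R_n=0$, and there are sample sizes $n_j\to\infty$ with
$$\underline R_{n_j}\to1\qquad\text{and}\qquad\frac1{n_j}\log\frac1{P(\mathcal S)}\to0\ \text{ in probability}.$$

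(b) Let $d\ge3$ and $\epsilon>0$. Some distribution with halfspace labels has the same properties, with $\liminf_j\underline R_{n_j}\ge1-\epsilon$ in place of $\underline R_{n_j}\to1$.

*Proof:* fix the depth. Let $O_{n,j}$ be the set of tuples $(\mathcal S,x,y)$ such that $\mathcal S$ is consistent, $yF_{\mathcal S}(x)<0$ and $P(\mathcal S)>e^{-n/j}$. It is open, because $F_{\mathcal S}(x)$ is continuous and $P(\mathcal S)$ is lower semicontinuous. By the portmanteau theorem,
$$G_j=\{\mathcal D:\ \mathcal D^{n+1}(O_{n,j})>1-1/j\text{ for some }n\ge j\}$$
is open.

We show that $G_j$ is dense. Finitely supported noiseless distributions are dense, so take one of them. Replace each atom by a copy of $\mathcal A_p$ as in Lemma 2, whose targets have the label of the atom. Spread a fraction $p^{-1/4}$ of the atom's mass uniformly on the controls and the rest uniformly on the targets. As $p\to\infty$, these distributions converge weakly to the original one.

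Take $n=\lfloor p^{15/2}\rfloor$. Each of the $O(p^7)$ controls is missed with probability at most $\exp(-cp^{1/4})$. The test point is an unsampled target with probability $1-O(p^{-1/4})$. Finally, $k\log k=o(n)$. By Corollary 1 and Lemma 2, the new distribution belongs to $G_j$ for large $p$.

Next consider the distributions for which, for some $n\ge j$, the event that $\mathcal S$ is consistent and $yF_{\mathcal S}(x)>0$ has probability greater than $1-1/j$. They form an open set that contains every finitely supported noiseless distribution. The same is true of the distributions with Bayes error below $1/j$, because the Bayes error is the infimum of $\mathbb E[1-yg(x)]/2$ over continuous $g$ with $|g|\le1$. Intersect all these sets over $j$ and over depths. Baire's theorem and Theorem 2 give (a).

For (b), work with distributions on
$$(\text{equator}\times\{+1\})\ \cup\ (\text{open lower hemisphere}\times\{-1\}).$$
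They form a Polish space, and all of them have halfspace labels. In the definition of $G_j$, replace $1-1/j$ by $\mathcal D\{y=+1\}-1/j$. To prove density, replace only the positive atoms. The equator has dimension at least two, so each copy can be placed inside it. Then move the negative points of the copy a distance $\rho^2/2$ below the equator. The resulting dense $G_\delta$ set meets the nonempty open set $\{\mathcal D\{y=+1\}>1-\epsilon\}$. ∎

**Theorem 5:** failure at every large sample size.

For each $d\ge2$ there is a noiseless distribution such that $\liminf_n\underline R_n\ge1/41$ at every depth. For $d\ge3$ it can be chosen with halfspace labels.

*Proof:* we split the mass into 40 groups that fail in turn. Let $N_j=2^{8\lfloor1.1^j\rfloor}$ and fix a large $j_0$. For $j_0-40\le j<j_0$, let group $j\bmod40$ start with $N_j$ positive atoms of equal mass and total mass $1/40$. All these atoms are distinct, and we call them targets. For $d\ge3$, place them and all later copies as in Theorem 4(b).

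At stage $j\ge j_0$, replace each of the $N_{j-40}$ current targets of group $j\bmod40$ by a copy of $\mathcal A_{p_j}$ with scale $\rho_j$, where
$$p_j=(N_j/N_{j-40})^{1/8}.$$
Spread a fraction $1/N_{j-40}$ of its mass uniformly on the controls, which are never changed again. Spread the rest uniformly on the new targets. The group now has $N_j$ targets, whose total mass is at least $1/41$ because $j_0$ is large. Call the resulting distribution $\mathcal D_j$.

Apply Corollary 1 with the atoms of $\mathcal D_{j-1}$ as centers, for all depths up to $j$. It gives an upper bound on $\rho_j,\dots,\rho_{j+39}$ under which its conclusion holds for samples from $\mathcal D_{j+39}$. We impose that bound. Now let
$$N_j^{0.905}\le n\le N_j^{0.999}. \tag{5}$$
Each control of stage $j$ has mass at least
$$cN_{j-40}^{-2}p_j^{-7}=cN_{j-40}^{-9/8}N_j^{-7/8}\ge N_j^{-0.901},$$
since $\frac98(1.1)^{-40}+\frac78<0.9$. So all of these controls are sampled with probability $1-o(1)$. Any given target of stage $j$ is sampled with probability at most $n/N_j=o(1)$. Under $\mathcal D_{j+39}$ we therefore have
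$$\Pr[yF_{\mathcal S}(x)<0]\ge1/41-o(1). \tag{6}$$

Only finitely many tuples of atoms and depths are involved in (6). By continuity, some $\tau_j>0$ preserves all the strict inequalities when the inputs move by at most $\tau_j$. Choose the scales so that stages $j+40$ onward move each point by less than $\tau_j$ in total. Also require that the stages after $j$ move each point by less than a third of the least distance between atoms of $\mathcal D_j$. Using geometric series, these requirements place only finitely many upper bounds on each scale, all determined by earlier stages.

The $\mathcal D_j$ converge to a distribution $\mathcal D$ made of distinct control atoms and a nonatomic positive part. It is noiseless, and it has halfspace labels when $d\ge3$.

Couple each point drawn from $\mathcal D$ with its ancestor in $\mathcal D_{j+39}$. For $n$ as in (5), the probability that one of $n+1$ points is a control of a later stage is at most $(n+1)\sum_{i\ge j}1/N_i=o(1)$. Otherwise all labels agree and all inputs are within $\tau_j$. So (6) holds for $\mathcal D$ as well. The ranges (5) cover all large $n$, because $0.905\cdot1.1<0.999$. Theorem 2 completes the proof. ∎

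**Theorem 6:** the condition $d\ge2$ is necessary.

For $d=1$, every noiseless distribution satisfies $\overline R_n\to0$ at every depth.

*Proof:* by Lemma 1, the Fourier coefficients of $\Theta$ are positive and equal $cj^{-2}+O(j^{-4})$. So its norm is equivalent to the Sobolev $H^1$ norm, and
$$\langle g,h\rangle_\Theta=c'\!\int g'h'+B(g,h),\qquad|B(g,h)|\le C\|g\|_{L^2}\|h\|_{L^2}.$$
Let $g$ interpolate the labels of the support vectors, piecewise linearly in the angle, and let $h=F_{\mathcal S}-g$. Since $h$ vanishes at the support vectors, $\langle F_{\mathcal S},h\rangle_\Theta=0$ and $\int g'h'=0$. Hence
$$\|h\|_\Theta^2=-B(g,h)\le C\|h\|_\Theta .$$
Thus $h$ is Hölder continuous of order $1/2$, with a constant independent of $\mathcal S$. So there is an $r_0>0$ such that $F_{\mathcal S}$ has sign $y$ between any two consecutive samples of label $y$ at distance less than $r_0$.

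Choose disjoint compact sets, one for each label, that carry mass at least $1-\epsilon$. Let $0<r<r_0$ be smaller than their distance. Arrange the sample and the test point around the circle, breaking ties at random. Call a point *bad* if it or one of its two neighbors lies outside the compact sets, or if an adjacent gap is longer than $r/2$. The expected number of bad points is at most $3\epsilon(n+1)+8\pi/r$. A test point that is not bad is classified correctly. Exchangeability gives $\limsup_n\overline R_n\le3\epsilon$. ∎

## 5 Consequences for Generalization Bounds

**The cross entropy does not guarantee generalization.** For noiseless labels, the quantity $P_{\mathcal S}(Y|X)$ of [1] equals 1. At zero training loss, the right side of their Corollary 2 is then $O(\log(1/\delta)/n)$. The test cross entropy is at least $\log2$ times the test error. By Theorem 5, that expression cannot bound the test loss of the trained network for all distributions.

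**Training is not Bayesian inference.** Along the sample sizes of Theorem 4(a), Theorem 1 shows that the posterior has error tending to 0, while the trained network has error tending to 1. The evidence bound therefore does not transfer to training, even with a constant factor lost.

**Width can hurt.** On our halfspace distributions, an MLP of any fixed width can fit every sample. By the VC bound, all such fits have error $O(\log n/n)$ with high probability. Wide trained MLPs do not learn these distributions.

**More samples can hurt, and real labels can be worse than random ones.** In Theorem 4(a) the test error rises from near 0 to near 1 infinitely often. Uniformly random labels give error $1/2$.

**The failure extends to classical kernel machines.** Corollary 1 uses only strict positive definiteness and Lemma 1(a) for $\Theta$. So the error lower bounds in Theorems 4 and 5 also hold for the hard-margin support vector machine with the Laplace kernel $e^{-|x-x'|}$.

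## 6 Conclusions

Wide ReLU MLPs trained to zero cross entropy learn every noiseless distribution on $\mathbb S^d$ exactly when $d=1$. In higher dimensions, a guarantee must restrict the distribution or change the training rule.

Our distributions are singular and span many scales. The width tends to infinity before the training time, and we give no practical bounds on either. We leave open whether the error can tend to 1 along all sample sizes.

## Appendix

### A. Related works about the consistency of interpolating networks

**Steinwart [7].** The maximum margin classifier with a universal kernel is consistent when the classes lie at positive distance. Our results show that this assumption cannot be weakened to the absence of noise.

**Safran et al. [8].** Gradient flow on univariate two-layer networks generalizes when the labels change sign finitely often. Theorem 6 treats the kernel regime, with any depth and any measurable labels.

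**Rakhlin and Zhai [9], Haas et al. [10], Kornowski et al. [11].** These works prove inconsistency of interpolating kernels or networks in fixed dimension. Their lower bounds come from label noise. Ji et al. [12] show that early stopping makes shallow networks consistent.

**Holzmüller and Steinwart [13].** Gradient descent on underparameterized two-layer networks with the square loss can be inconsistent because it stalls at a poor fit. Here the training loss tends to zero.

**Valle-Pérez and Louis [2].** They prove an evidence bound for the posterior and report that it predicts the error of trained networks well. Theorem 4 shows that this agreement depends on the distribution.

**Kowalczyk and Chapelle [14].** They study "anti-learning" sets, on which unseen points are misclassified. Their dimension grows with the number of points, whereas the set in Theorem 3 is planar.

Passing from finite examples to one fixed example by Baire category is the classical condensation of singularities.

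### B. The proof of Lemma 1

(a) We show by induction that $\Sigma^l\ge0$ and $l+1-\Sigma^l=\theta^2q_l(\theta)$, with $q_l$ smooth and positive on $[0,\pi]$. This holds for $l=1$. Given it for $l$, the angle
$$\theta_l=2\arcsin\Big(\theta\sqrt{q_l/(2l+2)}\Big)\le\pi/2$$
is smooth in $\theta$, with positive derivative at $0$. The function $(\sin\phi+(\pi-\phi)\cos\phi)/\pi$ equals 1 at $0$ and has derivative $-(\pi-\phi)\sin\phi/\pi$. This completes the induction. The recursion for $\Theta$ then gives $\kappa>0$. Off the diagonal, all these quantities are smooth functions of $x\cdot x'\in[-1,1)$.

(b), (c) In the positive semidefinite order, $\Theta\succeq\Sigma$. Projecting $\sigma$ onto its linear Hermite component gives $\Sigma^{l+1}\succeq\Sigma^l/2$. So it suffices to bound norms for $\Sigma^2$.

Embed $\mathbb S^d$ in $\mathbb R^N$ with $N\ge3$ odd. For a positive continuous weight $a$,
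$$\Sigma^2(x,x')=1+\int_{\mathbb S^{N-1}}\!\int_{\mathbb R}\sigma(u\cdot x-\tau)\,\sigma(u\cdot x'-\tau)\,a(\tau)\,d\tau\,du .$$
Let $\psi$ be smooth and supported in the ball of radius 2, with Radon transform $\mathcal R\psi$. As in [15], the inversion formula and two integrations by parts give
$$\psi(x)=c_N\iint\partial_\tau^{N+1}\mathcal R\psi(u,\tau)\,\sigma(u\cdot x-\tau)\,d\tau\,du .$$
By the Fourier slice theorem,
$$\|\psi\|_{\Sigma^2}^2\le C\iint|\partial_\tau^{N+1}\mathcal R\psi|^2=C'\int|\nabla^{(N+3)/2}\psi|^2 .$$
This proves (b). The last integral is additive over disjoint supports. For a fixed bump $\phi$, its value at $r^{3/2}\phi((\cdot-z)/r)$ does not depend on $r$ or $z$. This proves (c). ∎

### C. The proof of Theorem 2

Fix a consistent sample, a test input and a radius $r$. Following the method of [16], we show that the parameter gradient of $f$ at each of these inputs changes by $o(1)$, uniformly within distance $r$ of initialization. All estimates hold in probability as $m\to\infty$.

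The weight matrices have operator norm $O(\sqrt m)$. So each $h^l$ has norm $O(\sqrt m)$ and moves by $O(1)$. At initialization its coordinates are conditionally Gaussian with variance at least 1, so $O(m^{2/3})$ of them are smaller than $m^{-1/3}$ in absolute value. Hence $O(m^{2/3})$ coordinates change sign.

The backward vectors are
$$u^{L+1}=1,\qquad v^l=\sqrt{2/m}\,(W^{l+1})^\top u^{l+1},\qquad u^l=\sigma'(h^l)\odot v^l .$$
All have norm $O(1)$. At initialization put $e=\sigma(h^l)/|\sigma(h^l)|$, and condition on $W^{l+1}e$ and on all parameters other than $W^{l+1}$. This fixes $u^{l+1}$. The component of $v^l$ orthogonal to $e$ is then Gaussian with coordinate variances $O(1/m)$. Also $\|e\|_\infty=O(\sqrt{\log m/m})$. Thus $\|v^l\|_\infty=O(\sqrt{\log m/m})$, and the coordinates that change sign carry a part of $v^l$ of norm $o(1)$.

By downward induction, every $u^l$ moves by $o(1)$. So do the gradient blocks $u^l$, $u^1x^\top$ and $\sqrt{2/m}\,u^{l+1}\sigma(h^l)^\top$.

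The loss has bounded derivative, so $T$ steps stay within distance $O(T)$ of initialization. For fixed $T$, the outputs therefore converge in law to those of the recursion
$$f_{s+1}=f_s+\frac\eta n\sum_i\frac{y_i\,\Theta(\cdot,x_i)}{1+e^{y_if_s(x_i)}},\qquad f_0\sim\pi .$$
This is gradient descent for linear logistic regression on the span of the kernel features of our inputs. By strict positive definiteness, the sample is separable and some initial vector realizes $f_0$ on these inputs.

Theorem 3 of [17] states that for separable data, any initial vector, and a step size below $2$ divided by the smoothness constant of the objective, the iterate divided by $\log T$ converges to the vector of least norm with margin 1. Here the smoothness constant is at most $\Theta_0/4$. So $f_T/\log T\to F_{\mathcal S}$ at our inputs. The portmanteau theorem and Fatou's lemma give the claims. ∎

### D. The proofs of inequality (1) and Corollary 1

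Sharper forms of (1) are known [18], but a short argument suffices. Up to a constant factor, $|\xi|$ is the average of $|u\cdot\xi|$ over directions $u$. If $\mu$ has masses $c_j$ at points with projections $s_j$, then
$$-\sum_{i,j}c_ic_j|s_i-s_j|=2\int\Big(\sum_{s_j\le s}c_j\Big)^2ds\ge0 .$$
For at least half of the directions, the projections are $A^{-4}$-separated. The right side is then at least $\frac12A^{-4}\max_jc_j^2\ge\frac12A^{-6}\|\mu\|_1^2$. This gives (1).

We turn to Corollary 1. Write $X\lesssim Y$ if $X\le A^CY$ for an absolute constant $C$. Factors that depend on the centers or the depth are absorbed by taking $A$ large. Each $\mathcal A_{p_q}$ has at most $A$ points, norms at most $A$, and mutual distances at least $1/A$. Since $U\mu$ is $\|\mu\|_1$-Lipschitz, (1) has the following consequence.

(∗) If $|\beta+U\mu|\le\epsilon$ on a nonempty subset of $\mathcal A_{p_q}$ that contains the support of $\mu$, then $\|\mu\|_1\lesssim\epsilon$, and $|\beta+U\mu|\lesssim\epsilon$ on all of $\mathcal A_{p_q}$.

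At each center that has support vectors, choose one of them, $x_q$. Then we can write
$$F_{\mathcal S}=\sum_qa_q\Theta(\cdot,x_q)+\sum_qF_q,\qquad F_q=\frac1{\kappa\rho_q}\int\Theta(\cdot,\iota_q(\xi))\,d\mu_q(\xi),$$
where $\mu_q$ has mass zero and is carried by support vectors. Terms that do not apply are zero. Put $a=\max|a_q|$, $V=\max\|\mu_q\|_1$ and $\rho=\max\rho_q$.

Since $\Theta$ is Lipschitz and $\mu_q$ has mass zero, $|F_q|\lesssim V$ everywhere. Since $\Theta$ is smooth off the diagonal, $F_q$ has Lipschitz constant $\lesssim V$ near every other center. Within copy $q$, Lemma 1(a) gives
$$\Theta(\iota_q(\xi),\iota_q(\xi'))=\Theta_0-\kappa\rho_q|\xi-\xi'|+O(\rho_q^2A^2).$$
Together these estimates yield a constant $\beta_q$ such that, on $\mathcal A_{p_q}$,
$$\big|F_{\mathcal S}(\iota_q(\xi))-\beta_q-U\mu_q(\xi)\big|\lesssim\rho(a+V). \tag{7}$$

At support vectors $|F_{\mathcal S}|=1$, so (∗) gives $V\lesssim1+\rho(a+V)$. The Gram matrix of the $x_q$ is close to that of their centers, so its inverse is bounded. Evaluating at the $x_q$ therefore gives $a\lesssim1+V$. For large $C_0$ we conclude that $a+V\lesssim1$. The error in (7) is thus $\lesssim\rho$.

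Suppose now that all controls of copy $q$ are sampled. By symmetry we may assume that its labels are not reversed. Let $f=\beta_q+U\mu_q$, and let $f^0=\beta^0+U\mu^0$ be the interpolant of the sampled points $\xi_j$ of this copy. By (∗), $\|\mu^0\|_1\lesssim1$.

Put $e_j=y_jF_{\mathcal S}(\iota_q(\xi_j))-1\ge0$. By (7), $|(f-f^0)(\xi_j)-y_je_j|\lesssim\rho$. Also $e_j=0$ on the support of $\mu_q$. Using (1) and Theorem 3(i),
$$0\le\int(f-f^0)\,d(\mu_q-\mu^0)\le A^C\rho-\frac1A\sum_je_j .$$
So $|f-f^0|\lesssim\rho$ at the sampled points, and by (∗) on all of $\mathcal A_{p_q}$. Theorem 3(ii) and (7) now give $F_{\mathcal S}\le-1+A^C\rho<0$ at every unsampled target. ∎

### E. The proof of Lemma 2

It suffices to bound from below the prior probability of fitting the entire set. Write $\rho=5^{-C_0k}$. In each copy choose the following balls:

- radius $\rho4^i/10$ around the image of each $X(4^i)$;
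- radius $\rho4^i$ around the image of each $(2.5\cdot4^i,0)$, $i<k$;
- radius $\rho t/4$ around each point of each pair.

Also take a ball of radius $\rho t/4$ around each single point. For large $p$ these $O(k)$ balls are disjoint, each contains points of only one label, and the concentric balls of $0.6$ times the radius cover the set.

Apply Lemma 1(c) and multiply by $K=C_1\sqrt{\log k}$. We obtain a function $f^*$ with the correct sign at every point, and with $\|f^*\|_\Sigma^2\le Ck\log k$. At pair points and single points, $|f^*|\ge c(\rho t)^{3/2}$. At any other point $x$ of a copy centered at $z$, $|f^*(x)|\ge cK|x-z|^{3/2}$.

Let $H$ be the symmetric set of functions with $|f|<|f^*|$ at all these points. Every function in $f^*+H$ fits the labels. By the Cameron–Martin formula and symmetry,
$$P(\mathcal S)\ge e^{-\|f^*\|_\Sigma^2/2}\,\pi(H).$$

By Lemma 1(a), $\Sigma$ is twice continuously differentiable, so $f\sim\pi$ has a mean-square gradient. Along a geodesic, the derivative of $f$ has a Lipschitz stationary covariance. Thus, for $x=\exp_z(v)$,
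$$f(x)=f(z)+\nabla f(z)\cdot v+Z_x,\qquad\operatorname{Var}Z_x\le C|v|^3 .$$
The following events together imply $f\in H$.

- At each center, $f(z)$ and the $d$ coordinates of $\nabla f(z)$ have size at most $(\rho t)^2$. These are $O(1)$ events, each of probability at least $e^{-Ck}$.
- At each pair point, $|Z_x|\le|f^*(x)|/2$. These are $O(k)$ events, each of probability at least $k^{-C}$.
- At each remaining point of a copy, $|Z_x|\le|f^*(x)|/2$. These are $O(k^2)$ events, each of probability at least $1-k^{-2}$ if $C_1$ is large.

Šidák's inequality [19] states that $\Pr[|Y_i|\le\tau_i\text{ for all }i]\ge\prod_i\Pr[|Y_i|\le\tau_i]$ for centered jointly Gaussian $Y_i$. It gives $\pi(H)\ge e^{-Ck\log k}$, which completes the proof. ∎
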